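\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Gradient Scarcity\\ in Bilevel Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When edge weights are learned from a few labelled nodes, the edges that lie far from these nodes receive little supervision.
Ghanem, Vaiter and Keriven quantified this \emph{gradient scarcity} for bilevel optimization: with the Laplacian regularization as inner problem, the hypergradient on an edge obeys a bound that is exponentially decreasing in the sum of its distances to the two labelled sets.
Their proof differentiates a Neumann series term by term.
We give a proof that uses no series and no matrix powers.
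The predicted labels and their derivative solve two linear systems with the same matrix, and one short lemma, applied to each system, gives the result.
The hypotheses and the rate are unchanged, the constant is explicit, and the prefactor is smaller.
We also obtain the companion theorem for Graph Neural Networks (GNNs) from a single induction.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{abels} are often known on only a small part of a dataset, and Semi-Supervised Learning (SSL) then relies on a graph to carry them to the other points.
Since the available graph may be unreliable, it is tempting to tune its weights so that the trained predictor performs well on held-out labels.
This is a \emph{bilevel} problem, and the gradient that drives it is called the \emph{hypergradient}.

Ghanem, Vaiter and Keriven \cite{gvk} showed that hypergradients are scarce far from the labelled nodes.
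They vanish for GNNs, whose receptive field is finite.
The harder case is the Laplacian regularization, where every edge can influence every prediction, and where the main theorem of \cite{gvk} gives an exponential bound.
The purpose of this note is to prove that theorem more simply.
We begin by recalling its setting.

\subsection{Semi-Supervised Learning}

Let $\mathcal{G}=(V,E)$ be an undirected graph on $n$ nodes.
Its weights form a symmetric nonnegative matrix $\V{A}$ that vanishes outside $E$, and its Laplacian is $\V{L}=\operatorname{diag}(\V{A}\V{1}_n)-\V{A}$, where $\V{1}_n$ is the all-ones vector.
Distances are counted in hops in $\mathcal{G}$.
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\V{e}_u$ for the coordinate vectors, and $\V{S}_U$ for the diagonal matrix that keeps the coordinates in $U\subseteq V$ and sets the others to zero.

Labels $\V{Y}_{obs}$ are observed on two nonempty sets $V_{tr}$ and $V_{out}$, and we set them to zero elsewhere.
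We abbreviate $\V{S}_{in}=\V{S}_{V_{tr}}$ and $\V{S}_{out}=\V{S}_{V_{out}}$.
Given a loss $\ell$, a prediction $\V{Y}(\V{A})$ is fitted on $V_{tr}$ in one of two ways.

\textbf{Laplacian regularization}: for a parameter $\lambda>0$, the vector $\V{Y}(\V{A})$ minimizes
\begin{equation}\label{eq:inner}
\frac{1}{|V_{tr}|}\sum_{u\in V_{tr}}\ell\big(\V{Y}_u,(\V{Y}_{obs})_u\big)+\frac{\lambda}{|E|}\V{Y}^\top\V{L}\V{Y}\enspace.
\end{equation}

\textbf{GNN}: starting from fixed node features $\V{X}^{[0]}$, one computes, for $l=1,\ldots,k$,
\begin{equation}\label{eq:layer}
\V{X}^{[l]}=\phi\big(\V{X}^{[l-1]}\V{W}_1^{[l]}+\V{A}\V{X}^{[l-1]}\V{W}_2^{[l]}+\V{1}_n(\V{b}^{[l]})^\top\big),
\end{equation}
where $\phi$ acts entrywise.
Let $W$ collect the parameters of all layers, and let $F_{in}(W,\V{A})$ be the average loss of $\V{X}^{[k]}$ on $V_{tr}$.
Then $\V{Y}(\V{A})$ is the output $\V{X}^{[k]}$ after a given number of steps
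\begin{equation}\label{eq:GD}
W_{t+1}=W_t-Q_t\big(W_t,\nabla_W F_{in}(W_t,\V{A})\big)\enspace,
\end{equation}
where neither $W_0$ nor the update rules $Q_t$ depend on $\V{A}$.

\subsection{Bilevel optimization for graph learning}

The outer problem adjusts the edge weights so as to minimize
\begin{equation}\label{eq:outer}
F_{out}(\V{A})=\sum_{u\in V_{out}}\ell\big(\V{Y}(\V{A})_u,(\V{Y}_{obs})_u\big)\enspace.
\end{equation}
In \cite{gvk}, $F_{out}$ is introduced as an average, but the exponential bound is proved for the sum.
We also treat the sum; for the average, divide our bound by $|V_{out}|$.
As in that proof, $\V{A}_{ij}=\V{A}_{ji}$ is a single variable and the normalization $|E|$ is a constant.

\subsection{Contributions}

The proof in \cite[Sec.~IV]{gvk} expands $\V{Y}(\V{A})$ in a Neumann series and differentiates each matrix power by the product rule.
It then determines which terms of the resulting double sum vanish, counts and bounds the others for each node of $V_{out}$, and sums an arithmetico-geometric series.

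\textbf{We replace these steps by one lemma, used twice.}
Lemma~\ref{lem:hop} states that, away from the support of the right-hand side, a solution of the inner linear system loses a fixed factor in norm at every hop.
The first use goes from $V_{tr}$ to the edge, and the second goes from the edge to $V_{out}$.
\textbf{This proves the full theorem, with a prefactor smaller by $\sqrt{|V_{out}|}$} (Theorem~\ref{thm:laplacian}).
Nothing is assumed beyond elementary facts on symmetric matrices.
To cover both scarcity results of \cite{gvk}, we also prove the GNN theorem (Theorem~\ref{thm:gnn}).
The two proofs are independent.

\section{Related work}

Franceschi \emph{et al.} \cite{franceschi} cast graph learning for GNNs as a bilevel problem.
Fatemi \emph{et al.} \cite{fatemi} pointed out that distant edges are left unsupervised under joint optimization.
The two bilevel theorems proved below are due to Ghanem, Vaiter and Keriven \cite{gvk}.
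Their work also has a journal version \cite{gvkj}; our comparisons are made with the arXiv text only.
We know of no other proof of their exponential bound.
For GNNs, we keep the receptive field argument of \cite{fatemi,gvk} and only shorten it.

Exponential decay for inverses of sparse matrices is classical.
Comparing successive tails of a solution is an idea from spline approximation, found in the work of Douglas, Dupont and Wahlbin \cite{ddw}, de Boor \cite{deboor} and Demko \cite{demko}.
Demko, Moss and Smith \cite{dms} obtained sharp rates through polynomial approximation.
Deducing decay from an iteration that is both local and contracting is also a known device in numerical homogenization \cite{kpy}.
Lemma~\ref{lem:hop} is an elementary instance of these ideas, and we do not claim the estimate as new.
For matrices supported on a graph, a close statement is the entrywise bound of Shin, Zavala and Anitescu \cite[Thm.~1]{sza}.
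Summing such a bound over the labelled nodes would cost an extra factor $\sqrt{|V_{tr}||V_{out}|}$ in Theorem~\ref{thm:laplacian}, which we avoid by working with norms on sets of nodes.

Differentiating an optimality condition is likewise standard; see \cite{gll} for graph Laplace equations.
It is combined with decay estimates in \cite{rt,saz} to show that perturbations of network optimization problems have a localized effect.
Our contribution is to reduce the theorem of \cite{gvk} to two applications of one such estimate, in a form whose whole proof takes a few lines.

\section{Hypergradient scarcity with GNNs}

For GNNs, the apparent obstacle is that the trained parameters depend on $\V{A}$.
In \cite[Sec.~III]{gvk}, their derivative is followed along the iterations \eqref{eq:GD}.
This is not needed once we observe that a distant edge leaves the entire function $W\mapsto F_{in}(W,\V{A})$ unchanged.

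\begin{theorem}\label{thm:gnn}
Let $\V{Y}(\V{A})$ be given by a $k$-layer GNN trained with \eqref{eq:GD}.
If $i$ and $j$ are at least $k$ hops from $V_{tr}\cup V_{out}$, then $\partial F_{out}/\partial\V{A}_{ij}=0$.
\end{theorem}

\begin{proof}
Put $U=V_{tr}\cup V_{out}$, fix any $W$, and let $\V{A}_{ij}$ vary.
We claim that, for $0\le l\le k$, row $v$ of $\V{X}^{[l]}$ stays constant whenever $v$ is within $k-l$ hops of $U$.
This is clear for $l=0$.
For $l\ge1$, such a node $v$ is neither $i$ nor $j$, so row $v$ of $\V{A}$ is constant.
Row $v$ of \eqref{eq:layer} reads $\V{X}^{[l-1]}$ only at $v$ and its neighbors, which are within $k-l+1$ hops of $U$, and the claim follows by induction.

Taking $l=k$, the output on $U$ is independent of $\V{A}_{ij}$ for every $W$.
Hence so are the function $F_{in}(\cdot,\V{A})$, its gradient in $W$, the iterates \eqref{eq:GD}, and finally $F_{out}$.
\end{proof}

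\section{Hypergradient scarcity with the Laplacian regularization}

We now turn to the main theorem, under the hypotheses of \cite[Sec.~IV]{gvk}: labels are real, $\ell(s,t)=(s-t)^2$, and the edges of positive weight form a connected graph on $V$.
The optimality condition of \eqref{eq:inner} for $\V{Y}=\V{Y}(\V{A})$ is
\begin{equation}\label{eq:system}
\V{B}\V{Y}=\frac{\V{S}_{in}\V{Y}_{obs}}{|V_{tr}|}\enspace,
\quad\text{where}\quad
\V{B}=\frac{\V{S}_{in}}{|V_{tr}|}+\frac{\lambda}{|E|}\V{L}\enspace.
\end{equation}
The first lemma guarantees a unique solution.

\begin{lemma}\label{lem:pd}
The symmetric matrix $\V{B}$ is positive definite.
\end{lemma}

Let $0<\mu_{\min}\le\mu_{\max}$ be its extreme eigenvalues, and set $\mu=\mu_{\min}/\mu_{\max}$ and $y_\infty=\|\V{Y}_{obs}\|_\infty$.

\begin{theorem}\label{thm:laplacian}
If $i$ and $j$ are at least $q$ hops from $V_{tr}$ and at least $k$ hops from $V_{out}$, then
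\begin{equation}\label{eq:main}
\left|\frac{\partial F_{out}}{\partial\V{A}_{ij}}\right|
\le 4\lambda\,\frac{1+\mu_{\min}\sqrt{|V_{tr}||V_{out}|}}{\mu_{\min}^3|V_{tr}||E|}\,y_\infty^2(1-\mu)^{q+k}.
\end{equation}
\end{theorem}

The bound in \cite{gvk} has an unspecified absolute constant in place of $4$, and its numerator is $\sqrt{|V_{out}|}+\mu_{\min}\sqrt{|V_{tr}|}\,|V_{out}|$.
This is $\sqrt{|V_{out}|}$ times the numerator above, so \eqref{eq:main} implies that bound.

The proof occupies the next three subsections.
We establish the decay lemma, apply it to $\V{Y}$ and to its derivative, and finish with the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma~\ref{lem:pd} and one-hop contraction}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
For $\V{x}\in\bbR^n$,
\begin{equation*}
\V{x}^\top\V{B}\V{x}=\frac{\|\V{S}_{in}\V{x}\|^2}{|V_{tr}|}+\frac{\lambda}{|E|}\sum_{u<v}\V{A}_{uv}(\V{x}_u-\V{x}_v)^2\ge0\enspace.
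\end{equation*}
Equality forces $\V{x}$ to be zero on $V_{tr}$ and, by connectivity, constant on $V$. Thus $\V{x}=\V{0}$.
\end{proof}

\begin{lemma}\label{lem:hop}
Let $\V{x}\in\bbR^n$ and $U,T\subseteq V$.
If $\V{B}\V{x}$ vanishes outside $U$, and every node of $T$ is at least $d$ hops from $U$, then
\begin{equation*}
\|\V{S}_T\V{x}\|\le(1-\mu)^d\,\|\V{x}\|\enspace.
\end{equation*}
\end{lemma}

\begin{proof}
The symmetric matrix $\V{M}=\V{I}-\V{B}/\mu_{\max}$ has its eigenvalues in $[0,1-\mu]$, so $\|\V{M}\|\le1-\mu$.
For $r\ge0$, let $\V{P}_r$ be the selection matrix of the nodes at least $r$ hops from $U$.
Take a node $v$ at least $r+1$ hops from $U$.
Since $(\V{B}\V{x})_v=0$, we have $\V{x}_v=(\V{M}\V{x})_v$.
Row $v$ of $\V{M}$ is supported on $v$ and its neighbors, which are all at least $r$ hops from $U$.
Therefore
\begin{equation*}
\V{P}_{r+1}\V{x}=\V{P}_{r+1}\V{M}\V{P}_r\V{x}\enspace,
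\end{equation*}
and so $\|\V{P}_{r+1}\V{x}\|\le(1-\mu)\|\V{P}_r\V{x}\|$.
The result follows because $\V{P}_0=\V{I}$ and $\|\V{S}_T\V{x}\|\le\|\V{P}_d\V{x}\|$.
\end{proof}

\subsection{Derivative of $\V{Y}(\V{A})$}

By \eqref{eq:system} and $\|\V{B}^{-1}\|=1/\mu_{\min}$,
\begin{equation}\label{eq:a}
\|\V{Y}\|\le a\enspace,\quad\text{where}\quad a=\frac{y_\infty}{\mu_{\min}\sqrt{|V_{tr}|}}\enspace.
\end{equation}
The vector $\V{B}\V{Y}$ vanishes outside $V_{tr}$, so Lemma~\ref{lem:hop} with $U=V_{tr}$ and $T=\{i,j\}$ gives
\begin{equation}\label{eq:first}
|\V{Y}_i-\V{Y}_j|\le\sqrt2\,\|\V{S}_{\{i,j\}}\V{Y}\|\le\sqrt2\,a\,(1-\mu)^q\enspace.
\end{equation}

The matrix $\V{B}$ is invertible and affine in $\V{A}_{ij}$, so $\V{Y}'=\partial\V{Y}/\partial\V{A}_{ij}$ exists.
Since $\partial\V{L}/\partial\V{A}_{ij}=(\V{e}_i-\V{e}_j)(\V{e}_i-\V{e}_j)^\top$, differentiating \eqref{eq:system} yields
\begin{equation}\label{eq:derivative}
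\V{B}\V{Y}'=-\frac{\lambda}{|E|}(\V{Y}_i-\V{Y}_j)(\V{e}_i-\V{e}_j)\enspace.
\end{equation}
This vector vanishes outside $\{i,j\}$, so Lemma~\ref{lem:hop} applies again, now with $U=\{i,j\}$ and $T=V_{out}$.
Together with \eqref{eq:derivative} and \eqref{eq:first}, it gives
\begin{align}
\|\V{S}_{out}\V{Y}'\|
&\le(1-\mu)^k\,\|\V{Y}'\|\notag\\
&\le(1-\mu)^k\,\frac{\sqrt2\,\lambda}{\mu_{\min}|E|}\,|\V{Y}_i-\V{Y}_j|\notag\\
&\le\frac{2\lambda a}{\mu_{\min}|E|}\,(1-\mu)^{q+k}\enspace.\label{eq:second}
\end{align}

\subsection{Proof of Theorem~\ref{thm:laplacian}}

\begin{proof}
Here $F_{out}=\|\V{S}_{out}(\V{Y}-\V{Y}_{obs})\|^2$.
By the chain rule, the Cauchy--Schwarz inequality, \eqref{eq:a} and \eqref{eq:second},
\begin{align*}
\left|\frac{\partial F_{out}}{\partial\V{A}_{ij}}\right|
&\le2\,\|\V{S}_{out}(\V{Y}-\V{Y}_{obs})\|\,\|\V{S}_{out}\V{Y}'\|\\
&\le\frac{4\lambda a\,\big(a+\sqrt{|V_{out}|}\,y_\infty\big)}{\mu_{\min}|E|}\,(1-\mu)^{q+k}\enspace.
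\end{align*}
Substituting the value of $a$ gives \eqref{eq:main}.
\end{proof}

Two further facts follow at no cost.

\begin{remark}
The proof of Lemma~\ref{lem:hop} works equally with $\V{M}=\V{I}-2\V{B}/(\mu_{\min}+\mu_{\max})$, whose norm is $(1-\mu)/(1+\mu)$.
This smaller number, which is the rate in \cite[Thm.~1]{sza}, can therefore replace $1-\mu$ in \eqref{eq:main}.
\end{remark}

\begin{remark}
As $\V{L}\V{1}_n=\V{0}$, Lemma~\ref{lem:hop} also applies to $\V{x}=\V{1}_n$, with $U=V_{tr}$ and $T=\{i\}$.
It gives $(1-\mu)^q\ge n^{-1/2}$, hence $\mu\le(\log n)/(2q)$ when $q\ge1$.
Thus the distance to $V_{tr}$ can reduce the bound \eqref{eq:main} by a factor of at most $\sqrt n$, and a single node far from $V_{tr}$ forces $\mu$ to be small.
This is consistent with the small values of $\mu$ reported in the experiments of \cite{gvk}.
\end{remark}

\section{Conclusion}

We gave short proofs of both hypergradient scarcity theorems of Ghanem, Vaiter and Keriven.
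With a GNN, a distant edge changes neither the inner nor the outer loss as a function of the parameters.
With the Laplacian regularization, the predictions solve a system whose right-hand side lives on $V_{tr}$, and their derivative solves one whose right-hand side lives on the edge.
Each solution contracts by $1-\mu$ per hop, and the exponent $q+k$ counts the hops from $V_{tr}$ to the edge and on to $V_{out}$.

\end{document}
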